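# On the Optimal Cost of Aggregate Nearest Neighbor Queries over Evolving Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many embeddings must be recomputed to answer Aggregation Queries over Nearest Neighbors (AQNNs) while the data evolves. An algorithm may embed the current state of any object with an expensive oracle or a cheap proxy. The data does not react to its answers. A *drift profile* bounds, for each time window, the fraction of objects whose neighborhood membership differs between two times in that window.

For every profile and every bound on the proxy's error, we determine the worst-case embedding cost on large datasets, up to absolute constant factors in cost and additive error. The answer is a functional of majorizing measure type, computed by a simple recursion. An online algorithm attains it by using stale embeddings as proxies for fresh ones, and the lower bound holds for all adaptive algorithms. For a standing query, the algorithm needs no knowledge of the drift or the proxy's error. The price is $O(1/\varepsilon)$ extra calls per round at error $\varepsilon$ and constant confidence, and this price is necessary.

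For example, suppose that at most an $\varepsilon$ fraction of memberships changes in each of $1/\varepsilon$ rounds. Without a proxy, the optimal number of calls is $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ for a guarantee in each round. It is $\Theta(\varepsilon^{-2}\log^3(1/\varepsilon))$ for a guarantee over all rounds at once.

## 1 Introduction

Consider a hospital dashboard that reports, every few minutes, how many patients resemble a given patient and what their median heart rate is. Resemblance is measured between learned embeddings. Wang, Amer-Yahia, Lakshmanan and Cheng [1] call such queries AQNNs. Their framework, SPRinT, embeds a sample with a cheap *proxy* and a smaller pilot sample with an expensive *oracle*.

Embedding is the bottleneck because the data changes. On static data it could be done once. Wang et al. regard old embeddings as unsafe and analyze a single query that starts afresh. The system's real bill, however, is for a whole sequence of queries. We ask how small that bill can be.

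**Objectives and Challenges.** We want (**O1**) the least total embedding cost and (**O2**) an error guarantee in every round. An old oracle embedding is itself a proxy. It is already paid for, but its quality decays with age, and it exists only if we chose to compute it at the time. An algorithm must therefore invest in samples before it knows how long they will stay useful. A lower bound must cover algorithms that follow individual objects, react to the changes they see, and use the proxy to detect changes.

**Our Contributions.** Throughout, calls see only the current data, the data is fixed in advance, and lower bounds concern sufficiently large datasets.

- We define a functional $\Gamma_\varepsilon$ of the drift profile. It determines the worst-case cost over the inputs with that profile, up to absolute constant factors in cost and error (§3.1, Theorems 1 and 3). The profile may describe steady, bursty or diffusive change, as well as sparse neighborhoods.
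- We give an online framework, STRIDE (STale Representations In DiffErences), that attains this cost (§3.2). It supports PCT, COUNT and SUM. It also supports AVG, VAR and, in rank error, MEDIAN, with errors that scale inversely with the neighborhood's density. MEDIAN was left open in [1].
- For a standing query, one version of STRIDE is correct on all inputs. Among algorithms with that property, it is optimal in the above sense for all profiles simultaneously (Theorems 2 and 3).
- We derive tight rates, including logarithmic factors, for steady and diffusive drift (§4).

§5 reviews related work and §6 concludes. All proofs are in the Appendix.

## 2 Problem Studied

### 2.1 AQNNs over Evolving Representations

A dataset $D$ of $n$ objects evolves over rounds $t=1,\dots,k$. In round $t$, object $x$ has an oracle embedding, a proxy embedding, and an attribute $w_t(x)\in[0,1]$. As in [1], attributes are known. They may change arbitrarily.

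Embeddings are accessible only through *calls*. A call returns one embedding of one object in the current round. It costs $c_O$ for the oracle and $c_P\le c_O$ for the proxy. Results can be stored, but a past state cannot be embedded later. Data and queries are independent of the algorithm's random choices.

A query specifies a ball in each embedding space in each round, such as the ball of radius $r$ around a target. Let $o_t(x),p_t(x)\in\{0,1\}$ indicate membership in the oracle ball and the proxy ball. Put $o_0=p_0=0$, and write $\mathbb E_x$ for the average over $D$. In round $t$ we estimate the function
$$G_t(z)=\mathbb E_x\big[o_t(x)\,\mathbf 1\{w_t(x)\ge z\}\big],\qquad z\in[0,1].$$
The *error* of an estimate is $e=\sup_z|\widehat G_t(z)-G_t(z)|$.

This one function gives all our aggregates.

- PCT, which is COUNT$/n$, equals $\rho=G_t(0)$. SUM$/n$ equals $\int_0^1G_t(z)\,dz$. Both are obtained within $e$.
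- If $\rho\ge2e$, then AVG and VAR are obtained within $O(e/\rho)$, using also the second moment $\int_0^12zG_t(z)\,dz$.
- Our estimates are left-continuous step functions. If $\rho\ge2e$, the largest $z$ with $\widehat G_t(z)\ge\widehat G_t(0)/2$ is a MEDIAN, up to a fraction $3e/(2\rho)$ of the neighborhood in rank.

### 2.2 Drift Profiles

For a sequence $f_0,\dots,f_k$ of functions on $D$, let $d_f(s,t)=\mathbb E_x|f_s(x)-f_t(x)|$.

A *drift profile* is a pseudometric $\delta$ on $\{0,\dots,k\}$, with values in $[0,1]$, that is monotone:
$$\delta(a,b)\le\delta(s,t)\quad\text{whenever } s\le a\le b\le t.$$
The sequence $f$ *obeys* $\delta$ if $d_f\le\delta$.

Every membership sequence has a least profile, namely $\max_{s\le a\le b\le t}d_f(a,b)$. Per-round bounds $\Delta_t$ give the profile $\min\{1,\Delta_{s+1}+\dots+\Delta_t\}$. Since $o_0=0$, the value $\delta(0,t)$ also bounds the density of the neighborhood.

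An input *obeys* $(\delta,\eta)$ if both $o$ and $p$ obey $\delta$, and $\mathbb E_x|o_t(x)-p_t(x)|\le\eta$ for all $t$. The function $\delta\wedge\eta=\min\{\delta,\eta\}$ is again a profile.

### 2.3 Problem Statement

In each round, the algorithm must output an estimate that meets a given error tolerance with probability at least $1-\alpha$. We seek the least expected total cost, in the worst case over inputs that obey $(\delta,\eta)$.

## 3 Our Solution

We define the cost functional (§3.1), describe STRIDE (§3.2), and state its guarantees and the matching lower bound (§3.3).

### 3.1 The Cost Functional

Fix $\varepsilon\in(0,1]$ and the scales $h_j=2^j\varepsilon$ for $j\ge0$. Any pseudometric $d$ on the rounds defines a hierarchy that behaves like a binary counter.

Every round is a *start* of level $-1$, and round $0$ is a start of every level. A round $t\ge1$ is a start of level $j\ge 0$ if it is a start of level $j-1$ and $d(a,t)>h_j$, where $a$ is the previous start of level $j$. A *cell* of level $j$ consists of a start of that level and all later rounds before the next one. The cells are nested, can be built online, and have two properties.

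- **(C1)** Consecutive starts of level $j$ are more than $h_j$ apart.
- **(C2)** Every round of a level-$j$ cell is within $h_0+\dots+h_j<2h_j$ of the cell's start.

For (C2), pass from a round to the starts of its cells of levels $0,1,\dots,j$ in turn. The step to level $i$ has length at most $h_i$.

A cell is *active* if it does not contain round $0$. Let $I_j(t)$ be the level-$j$ cell containing $t$. Let $J(t)$ be the first level at which this cell is inactive. Write $h_I$ for the scale of a cell $I$. For weights $\lambda_1,\dots,\lambda_k\ge0$, put $\lambda(I)=\sum_{t\in I}\lambda_t$ and define
$$F(\lambda)=\sum_{I\text{ active}}\sqrt{h_I\,\lambda(I)},\qquad \Gamma_\varepsilon(d)=\max_{\sum_t\lambda_t=1}F(\lambda)^2 .$$

Induction and Cauchy–Schwarz give a formula that takes one pass over the cells:
$$M(I)=\sqrt{h_I}+\Big(\sum_{I'\text{ child of }I}M(I')^2\Big)^{1/2},\qquad \Gamma_\varepsilon(d)=\sum_{I\text{ maximal active}}M(I)^2 .$$
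Here cells of level $0$ have no children. The optimal cost will be governed by
$$\boxed{\ \Phi_\varepsilon(\delta,\eta)=\frac{c_P\,\Gamma_\varepsilon(\delta)+c_O\,\Gamma_\varepsilon(\delta\wedge\eta)}{\varepsilon^2}\ }$$

### 3.2 The STRIDE Framework

The basic component is a *tracker*. It follows a sequence $f$ with $f_0=0$ and $|f_s(x)-f_t(x)|\le1$ for all $s,t,x$. It keeps one snapshot per level. Coarse snapshots are large and may be old, while fine snapshots are small and recent. Each snapshot corrects the next coarser one.

> **Algorithm 1: Tracker.** Draw $x_1,x_2,\dots$ independently and uniformly from $D$. All weights start at $0$. In round $t$, write $I_j=I_j(t)$ and $J=J(t)$.
>
> 1. **Weighting.** Set $\lambda_t$ to the least nonnegative value for which $\sum_{j<J}\sqrt{h_j/\lambda(I_j)}\le\varepsilon^2$.
> 2. **Refreshing.** For each $j<J$, let $n_j$ be the least power of two that is at least $\sqrt{h_j\lambda(I_j)}$. If $I_j$ is new or $n_j$ has grown, evaluate $f_t$ on $x_1,\dots,x_{n_j}$, store the results, and set $s_j=t$. Put $s_J=0$.
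> 3. **Aggregation.** Output
> $$\widehat G^f_t(z)=\sum_{j<J}\frac1{n_j}\sum_{i\le n_j}\big(f_{s_j}(x_i)-f_{s_{j+1}}(x_i)\big)\,\mathbf 1\{w_t(x_i)\ge z\}.$$

The cells are nested, so $n_0\le n_1\le\cdots$. Hence step 3 uses only stored values.

STRIDE runs one tracker on $p$ and one on $(o-p)/2$. Each is replaced by the pointwise median of $O(\log(1/\alpha))$ independent copies. The answer is $\widehat G_t=\widehat G_t^{\,p}+2\widehat G_t^{\,(o-p)/2}$. The two versions of STRIDE differ only in their cells.

#### 3.2.1 STRIDE-K (known drift)

The two trackers build their cells from $\delta$ and $\delta\wedge\eta$, respectively. The values $\delta(s,t)$ with $s<t$ are not needed before round $t$.

#### 3.2.2 STRIDE-U (unknown drift)

Each copy of a tracker draws a separate *monitor* sample of $\lceil1/\varepsilon\rceil$ independent uniform objects. It evaluates its sequence $f$ on this fixed sample in every round. Let $\widehat d(s,t)$ be the average of $|f_s-f_t|$ over the monitor. The copy builds its cells from $\widehat d/16$. The query is *standing*: the same one is followed through all rounds.

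### 3.3 Theoretical Analysis

**Key insight.** A call is informative mainly about one scale of drift, the one that separates it from the previous call on the same object. The scales therefore compete for calls, while their errors add up in each answer. The weights $\lambda$ settle this competition. They set the sample sizes in the algorithm and the perturbations in the lower bound.

Below, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/4]$. The constants $C,c>0$ and all implied constants are absolute. If there is no proxy, all three theorems hold with $\Phi_\varepsilon=c_O\Gamma_\varepsilon(\delta)/\varepsilon^2$.

**Theorem 1 (Cost under Known Drift).** *On every input that obeys $(\delta,\eta)$, STRIDE-K has error at most $C\varepsilon$ with probability at least $1-\alpha$ in each round. Its total cost is $O(\Phi_\varepsilon(\delta,\eta)\log(1/\alpha))$.*

**Practical Implications.** The calls of STRIDE-K do not depend on the query, and its snapshots can store whole embeddings. Any number of targets and radii can therefore share the same calls, as in a group-by query. A new query simply applies its balls to the stored embeddings. The guarantee holds for each query whose own membership sequences obey $(\delta,\eta)$.

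**Theorem 2 (Cost under Unknown Drift).** *STRIDE-U is given only a standing query, $\varepsilon$ and $\alpha$. On every input, it has error at most $C\varepsilon$ with probability at least $1-\alpha$ in each round. For every $(\delta,\eta)$ that the input obeys, its expected cost is*
$$O\Big(\big(\Phi_\varepsilon(\delta,\eta)+c_Ok/\varepsilon\big)\log(1/\alpha)\Big).$$

**Theorem 3 (Lower Bound for Every Profile).** *Let $n$ be sufficiently large in terms of $k,\delta,\eta,\varepsilon,\alpha$. Consider any randomized adaptive algorithm, which may know $(\delta,\eta)$ in advance. Suppose that it estimates PCT within $c\varepsilon$ with probability at least $1-\alpha$ in each round.*

*(a) If it does so on all inputs that obey $(\delta,\eta)$, then its expected cost on one of them is $\Omega(\Phi_\varepsilon(\delta,\eta)\log(1/\alpha))$.*

*(b) If it does so on all inputs, then its expected cost on some input that obeys $(\delta,\eta)$ is $\Omega\big((\Phi_\varepsilon(\delta,\eta)+c_Ok/\varepsilon)\log(1/\alpha)\big)$.*

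**Practical Implications.** The formula for $\Phi_\varepsilon$ divides the work between the two models. Drift at scales above $\eta$ can be followed at the proxy's price. Below $\eta$, the oracle's price is unavoidable in the worst case, however the proxy is used. Also, knowing the future of the profile is worth only constant factors.

## 4 Case Studies

With $k=1$, $\delta(0,1)=1$ and $\varepsilon<\eta\le1$, we get $\Phi_\varepsilon=\Theta((c_P+c_O\eta)/\varepsilon^2)$. This is the familiar cost of correcting a proxy estimate with a pilot sample.

For evolving data, we consider two profiles. *Steady drift* is $\delta(s,t)=\min\{1,\Delta|t-s|\}$, and its *turnover* is $V=k\Delta$. *Diffusive drift* is $\delta(s,t)=\sqrt{|t-s|/k}$. In the next statement, $\varepsilon$ is the error tolerance itself, with no constant-factor slack.

**Corollary 4 (Tight Rates).** *Let the profile be known and $n$ sufficiently large. Let $\varepsilon$ and $\Delta$ be below a small absolute constant, let $V\ge1$, and put $a=\max\{\Delta,\varepsilon\}$. The optimal costs are as follows.*

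*(a) Steady drift, no proxy, confidence $3/4$ in each round: $\Theta(V\varepsilon^{-2}\log^2(1/a))$ calls.*

*(b) The same with a proxy of error $\eta\le1$, where $\eta/a$ exceeds a large absolute constant:*
$$\Theta\Big(\frac V{\varepsilon^2}\Big(c_P\log^2\frac1a+c_O\log^2\frac\eta a\Big)\Big).$$

*(c) Steady drift with $\varepsilon\le\Delta$, no proxy, all $k$ answers correct together with probability $3/4$: $\Theta(V\varepsilon^{-2}\log^2(1/\Delta)\log k)$ calls.*

*(d) Diffusive drift with $k\ge\varepsilon^{-2}$, no proxy, confidence $3/4$ in each round: $\Theta(\varepsilon^{-3})$ calls.*

By (a), a full turnover of the data costs at most as much as $O(\log^2(1/\varepsilon))$ isolated queries, however many rounds it contains. The table compares numbers of calls without a proxy. Logarithms are omitted in its first two rows.

| Method | Steady, $\Delta=\varepsilon$, $k=1/\varepsilon$ | Diffusive, $k=\varepsilon^{-2}$ |
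|---|---|---|
| Fresh sample in each round | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ |
| Path-length bound of [2] | $\varepsilon^{-5/2}$ | $\varepsilon^{-7/2}$ |
| Optimal | $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ | $\Theta(\varepsilon^{-3})$ |

In both columns, STRIDE-U attains the optimal rate without knowing the profile.

## 5 Related Work

**Queries with proxies.** SPRinT [1] builds on the neighbor selection algorithms of Ding et al. [3]. Correcting a proxy estimate by a sampled residual is classical, and it underlies BlazeIt [4] and prediction-powered inference [5]. These methods treat one state of the data.

**Repeated estimation.** Revisiting part of a sample goes back to rotation designs for surveys [6]. Liu et al. [7] use the idea for changing web databases. Our telescoping estimator is a form of multilevel Monte Carlo [8]. Trees of differences over time appear in streaming [9]. They also appear in the work of Woodruff, Zhang and Zhang [10] on dynamic trace estimation [11], whose bounds for a uniform step size match up to logarithms in the matrix-vector model. For known steady drift, our upper bound is what a transplanted tree of that kind gives, and the new content is the lower bound.

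The closest recent work is by Gokhale, Khodak and Silwal [2]. They bound the cost of estimating a changing integral by its $L^2$ path length over $\varepsilon^2$, up to a logarithm and an additive term. They also handle unknown step sizes when a suitable norm estimator exists. Their framework covers many problems that ours does not. For memberships, a step that changes a fraction $\Delta$ has $L^2$ length $\sqrt\Delta$, which gives the entries in our table. We know of no earlier characterization for all profiles.

**Chaining and metric geometry.** Paszkiewicz [12] and Bednorz [13] characterize convergence of orthogonal series by majorizing measures, with the same square-root dependence on mass as in $\Gamma_\varepsilon$. The squared logarithm in Corollary 4 parallels the Rademacher–Menshov factor. Lemma 7 is a form of Freeman's theorem that bounded turning arcs have Lipschitz dimension one [14], and we include a short direct proof. Our weight update follows the online primal-dual method [15]. The change of measure in the lower bound is standard in sequential testing [16].

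## 6 Conclusion

We determined the worst-case embedding cost of AQNNs over evolving data for every drift profile, up to constant factors in cost and error. Nested snapshots of different ages attain it online.

The results are theoretical, and we have not optimized the constants. Three questions remain. The first is what can be saved if archived past states may be embedded later, which our lower bound does not cover. The second concerns data that reacts to the answers, which our upper bounds do not cover. The third concerns periodic data, whose returns to earlier states a monotone profile does not record.

## Appendix A: Upper Bounds

**Lemma 5 (Cost).** *A tracker whose cells are built from $d$ makes at most $8\Gamma_\varepsilon(d)/\varepsilon^2$ evaluations.*

*Proof.* After step 1 we have $\sqrt{h_j\lambda(I_j)}\ge h_j/\varepsilon^2\ge1$, so $n_j<2\sqrt{h_j\lambda(I_j)}$. Within one cell, the refresh sizes are distinct powers of two. The number of evaluations is therefore at most $4F(\lambda)$, for the final weights $\lambda$.

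Suppose that $\lambda_t>0$. The function $F$ is concave in $\lambda_t$. At the value chosen in round $t$, its derivative is
$$\tfrac12\sum_{j<J}\sqrt{h_j/\lambda(I_j)}=\varepsilon^2/2.$$
So round $t$ raises $F$ by at least $\varepsilon^2\lambda_t/2$, and $\sum_t\lambda_t\le2F(\lambda)/\varepsilon^2$. By homogeneity, $F(\lambda)^2\le\Gamma_\varepsilon(d)\sum_t\lambda_t$. Together these give $F(\lambda)\le2\Gamma_\varepsilon(d)/\varepsilon^2$. ∎

**Lemma 6 (Error).** *Fix cells independently of $x_1,x_2,\dots$, and fix a round $t$. Suppose that $d_f(a,t)\le\beta h_j$ for all $j\ge0$ and all $a\in I_j(t)$ with $a\le t$. Then, with probability at least $15/16$,*
$$\sup_z\Big|\widehat G^f_t(z)-\mathbb E_x\big[f_t(x)\mathbf 1\{w_t(x)\ge z\}\big]\Big|\le(\beta+64\sqrt\beta)\,\varepsilon .$$

*Proof.* The cells determine all $n_j$ and $s_j$. The expectation of the estimator telescopes to $\mathbb E_x[f_{s_0}(x)\mathbf 1\{w_t(x)\ge z\}]$. Its bias is thus at most $d_f(s_0,t)\le\beta\varepsilon$.

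Put $g_j=f_{s_j}-f_{s_{j+1}}$. Then $|g_j|\le1$ and $\mathbb E_x|g_j|\le3\beta h_j$. The estimator equals $\sum_iY_i\mathbf 1\{w_t(x_i)\ge z\}$, where the variables $Y_i=\sum_{j:\,n_j\ge i}g_j(x_i)/n_j$ are independent. Since the $n_j$ are nondecreasing,
$$\sum_i\mathbb EY_i^2=\sum_{j,l}\frac{\mathbb E_x[g_jg_l]}{\max\{n_j,n_l\}}\le2\sum_j\frac1{n_j}\sum_{l\le j}\mathbb E_x|g_l|\le12\beta\sum_j\frac{h_j}{n_j}\le12\beta\varepsilon^2 .$$
The last inequality comes from steps 1 and 2.

By symmetrization, the expected squared supremum of the centered estimator is at most
$$4\,\mathbb E\sup_z\Big(\sum_i\xi_iY_i\mathbf 1\{w_t(x_i)\ge z\}\Big)^2,$$
where the $\xi_i$ are independent random signs. Condition on the $x_i$ and sort them by attribute. The inner sums are then partial sums of a martingale. By Doob's inequality, the display is at most $16\sum_i\mathbb EY_i^2\le256\beta\varepsilon^2$. Markov's inequality finishes the proof. ∎

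**Proof of Theorem 1.** The sequence $p$ obeys $\delta$. By the triangle inequality, $(o-p)/2$ obeys $\delta\wedge\eta$. By (C2) and monotonicity, Lemma 6 applies to both with $\beta=2$.

If more than half of the copies are uniformly accurate, so is their pointwise median. With $O(\log(1/\alpha))$ copies, this holds for both trackers with probability at least $1-\alpha$.

An evaluation costs $c_P$ in the first tracker and at most $2c_O$ in the second, so Lemma 5 gives the cost. Without a proxy, track $o$ directly. ∎

**Proof of Theorem 2.** It suffices to analyze one copy of one tracker, and then combine copies as above.

*Error.* Fix $t$. For each $j$, let $a_j$ be the last round before $t$ with $d_f(a_j,t)>128h_j$, if there is one. This round is not random. If $a_j\in I_j(t)$, then (C2) for $\widehat d/16$ gives $\widehat d(a_j,t)\le64h_j$. By the Chernoff bound, this has probability at most $\exp(-16\cdot2^j)$.

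So with probability at least $0.99$, no $a_j$ lies in $I_j(t)$. Cells are intervals, so the hypothesis of Lemma 6 then holds with $\beta=128$. The monitor is independent of the $x_i$. Hence the copy has error $O(\varepsilon)$ with probability at least $0.9$.

*Cost.* Let $f$ obey a profile $\delta'$. Call the cells of $\delta'$ *reference* cells, and the tracker's cells *empirical* cells. Say that round $t$ is a *false alarm* of level $j$ if $\widehat d(a,t)>8h_j$, where $a$ is the start of its level-$j$ reference cell. By (C2), $d_f(a,t)\le2h_j$. So a false alarm has probability at most $(e/4)^{8\cdot2^j}\le\exp(-2^j)$. The number $X_j$ of false alarms of level $j$ thus satisfies $\mathbb EX_j\le k\exp(-2^j)$.

Work at level $j$, and let a reference cell $R$ contain $b_R$ false alarms. Consecutive empirical starts are more than $16h_j$ apart under $\widehat d$. If both lie in $R$, then one of them is a false alarm. So $R$ contains at most $2b_R+1$ empirical starts and meets at most $2b_R+2$ empirical cells. If $0\in R$, then round $0$ is one of these starts, and $R$ meets at most $2b_R$ active empirical cells.

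For any probability vector $\lambda$, subadditivity of the square root and Cauchy–Schwarz now give
$$\sum_{I\text{ active}}\sqrt{\lambda(I)}\le\sum_{R\text{ active}}\sqrt{2\lambda(R)}+\sum_R\sqrt{2b_R\lambda(R)}\le\sum_{R\text{ active}}\sqrt{2\lambda(R)}+\sqrt{2X_j},$$
where $I$ ranges over empirical cells of level $j$. Multiply by $\sqrt{h_j}$, sum over $j$, and maximize over $\lambda$:
$$\sqrt{\Gamma_\varepsilon(\widehat d/16)}\le\sqrt{2\Gamma_\varepsilon(\delta')}+\sum_j\sqrt{2h_jX_j}.$$

By Minkowski's inequality, the last sum has $L^2$ norm at most
$$\sqrt{2k\varepsilon}\sum_j\big(2^je^{-2^j}\big)^{1/2}=O(\sqrt{k\varepsilon}).$$
Lemma 5 therefore bounds the expected number of evaluations by $O(\Gamma_\varepsilon(\delta')/\varepsilon^2+k/\varepsilon)$. The monitor adds $O(k/\varepsilon)$. Take $\delta'=\delta$ for the first tracker and $\delta'=\delta\wedge\eta$ for the second. ∎

## Appendix B: Lower Bound

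We construct a random population that changes about as much as the profile allows, at every time and scale. We then hide small changes of the count inside it.

### B.1 Folding Time onto a Line

First extend $\delta$ to the real interval $[0,k]$. Map round $t$ to the vector $(\delta(t,i))_i\in\ell_\infty^{k+1}$, which preserves distances, and interpolate linearly. Let $\delta(x,y)$ be the diameter of the image of $[x,y]$. This is a continuous monotone pseudometric. It agrees with the profile on integers, because a polygonal path has the same diameter as its vertex set.

Write $\operatorname{osc}_A\varphi=\sup_A\varphi-\inf_A\varphi$.

**Lemma 7 (Folding; cf. [14]).** *There is an absolute constant $\kappa\in(0,1)$ such that every profile has a function $\varphi:[0,k]\to\mathbb R$ with*
$$|\varphi(x)-\varphi(y)|\le\delta(x,y)/8\quad\text{and}\quad\operatorname{osc}_{[x,y]}\varphi\ge2\kappa\,\delta(x,y)\qquad\text{for all }x<y.$$

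*Proof.* Assume $\delta(0,k)>0$, since otherwise $\varphi=0$ works. Start with $\varphi=0$ and process the scales $r=16^{-i}\delta(0,k)$ for $i=0,1,\dots$ in order.

At scale $r$, take a maximal set of *centers* with pairwise distances at least $r$. The open balls $B(v,r/2)$ around the centers are disjoint. By continuity, each contains a point at distance exactly $r/4$ from its center. Call a center $v$ *flat* if $|\varphi-\varphi(v)|\le r/16$ on its ball. On the ball of each flat center, replace $\varphi$ by
$$\max\{\varphi(\cdot),\ \varphi(v)+3r/16-\delta(v,\cdot)\}.$$
This step raises values by between $0$ and $r/4$. It changes only points at distance less than $r/4$ from a flat center. In particular, the process converges uniformly.

*Oscillation on balls.* After the step, every ball has oscillation at least $r/16$. For a center that is not flat, this holds by definition. For a flat center, compare it with a point at distance $r/4$. All later steps together add between $0$ and $r/60$. So the limit has oscillation at least $r/32$ on each ball.

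*Lipschitz bound.* Let $d=\delta(x,y)$, and consider a step with $r>4d$. If it changes the value at $x$ or at $y$, then both points lie in one ball. On that ball we take a maximum with a 1-Lipschitz function. Such steps therefore preserve $|\varphi(x)-\varphi(y)|\le d$. The remaining steps change the difference by at most $\sum_{r\le4d}r/4\le16d/15$. Hence the limit is 3-Lipschitz.

*Oscillation on intervals.* Let $d=\delta(x,y)>0$. Choose $z\in[x,y]$ with $\delta(x,z)=d/2$. Then $\delta(z,y)\ge d/2$, so $B(z,d/2)\subseteq[x,y]$ by monotonicity. Choose a scale $r\in(d/48,d/3]$ and a center $v$ of that scale with $\delta(v,z)<r$. Its ball lies in $B(z,d/2)$. So the oscillation on $[x,y]$ is at least $d/1536$.

Dividing the limit by $24$ proves the lemma. ∎

### B.2 The Hard Inputs

We prove the following statement first.

**Proposition 8.** *Let $f$ be a $\{0,1\}$-valued sequence, accessed by calls that return $f_t(x)$ in round $t$. Let $n$ be sufficiently large in terms of $k,\delta,\varepsilon,\alpha$. Suppose that, whenever $f$ obeys $\delta$, an algorithm estimates each $\mathbb E_xf_t(x)$ in round $t$ within $\kappa\varepsilon/16$ with probability at least $1-\alpha$. Then, for some such $f$, it makes $\Omega(\Gamma_\varepsilon(\delta)\varepsilon^{-2}\log(1/\alpha))$ calls in expectation.*

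Assume that $M=\sqrt{\Gamma_\varepsilon(\delta)}>0$ and that no call is repeated within a round.

**Target rounds.** Let the probability vector $\lambda$ maximize $F$. The partial derivatives of $F$ are equal on the support of $\lambda$, and their $\lambda$-average is $M/2$. Hence
$$\sum_{j<J(t)}\sqrt{h_j/\lambda(I_j(t))}=M\qquad\text{whenever }\lambda_t>0.\tag{1}$$

For $j<J(t)$, (C1) and monotonicity give $\delta(0,t)>h_j$. So we can choose $\tau_j(t)\in[0,t]$ with $\delta(\tau_j(t),t)=h_j$. Take $\varphi$ from Lemma 7 and write $m(s,t)=\min_{[s,t]}\varphi$. Call a level $j<J(t)$ *rising* for $t$ if
$$\varphi(t)-m(\tau_j(t),t)\ge\kappa h_j .$$

By Lemma 7, each such level is rising under $\varphi$ or under $-\varphi$. So for each $t$ in the support of $\lambda$, one of the two signs makes the rising levels contribute at least $M/2$ to (1). Choose the sign so that this holds on a subset $T$ of the support with $\lambda(T)\ge1/2$.

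**The base law $Q_0$.** Objects are independent. Each carries a finite set $\Pi_t\subset\mathbb R$, with $\Pi_0=\emptyset$. In round $u$, delete its points above $m(u-1,u)$. Then add a fresh Poisson process of intensity $1$ on $(m(u-1,u),\varphi(u)]$. Set $f_u(x)=1$ if the object's set $\Pi_u$ is nonempty, and $f_u(x)=0$ otherwise.

The points born in rounds $s+1,\dots,u$ that survive to round $t\ge u$ are exactly the points of $\Pi_t$ in
$$\big(m(s,t),\,m(u,t)\big].\tag{2}$$
In particular, $\Pi_t$ is a Poisson process on $(m(0,t),\varphi(t)]$. This interval has length $H_t\le1/8$.

**The perturbed laws $Q_t$.** For $t\in T$, define
$$\theta_t(y)=\frac\varepsilon M\sum_{j\text{ rising for }t}\frac{\mathbf 1\{\varphi(t)-\kappa h_j<y\le\varphi(t)\}}{\sqrt{h_j\,\lambda(I_j(t))}} .$$
This function is supported in $(m(0,t),\varphi(t)]$. By (1) and $\varepsilon\le h_j$, we have $\theta_t\le1$. Its integral $A_t$ satisfies $\kappa\varepsilon/2\le A_t\le H_t$.

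The law $Q_t$ differs from $Q_0$ in one respect. The points that will belong to $\Pi_t$ are born with intensity $1+\theta_t(y)$ instead of $1$. This raises the mean of $f_t$ by
$$e^{-H_t}-e^{-H_t-A_t}\ge e^{-1/4}A_t>\kappa\varepsilon/4.\tag{3}$$

**The inputs obey the profile.** All intensities are at most $2$. Under each of our laws, for $s<u$,
$$\Pr[f_s(x)\ne f_u(x)]\le\mathbb E|\Pi_s\triangle\Pi_u|\le2\big(\varphi(s)+\varphi(u)-2m(s,u)\big)\le\delta(s,u)/2 .$$
If $\delta(s,u)=0$, then $f_s=f_u$ almost surely. For the other pairs we use Hoeffding's inequality. With probability exponentially close to $1$ as $n\to\infty$, the sequence obeys $\delta$ and every $\mathbb E_xf_u(x)$ is within $\kappa\varepsilon/16$ of its mean.

So for large $n$, under each law, the round-$t$ answer is within $\kappa\varepsilon/8$ of the mean of $f_t$ with probability at least $1-\alpha'$. Here $\alpha'=4\alpha/3\le1/3$. By (3), this answer distinguishes $Q_0$ from $Q_t$. Let $\mathrm{KL}_t$ be the Kullback–Leibler divergence of the transcript through round $t$ under $Q_0$ from that under $Q_t$. Data processing gives
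$$\mathrm{KL}_t\ge(1-2\alpha')\ln\frac{1-\alpha'}{\alpha'}=\Omega(\log(1/\alpha)).\tag{4}$$

### B.3 The Information in One Call

Say that a call has *type* $(s,u)$ if it is made in round $u$ and the previous call on that object was in round $s$. Put $s=0$ for a first call.

Fix $t\in T$. We bound $\mathrm{KL}_t$ by enlarging the transcript. At the outset, reveal all points that are deleted by round $t$, with their birth rounds. They have the same law under $Q_0$ and $Q_t$, and are independent of the sets $\Pi_t$. On a call of type $(s,u)$ with $u\le t$, reveal how many points the object's set $\Pi_t$ has in the interval (2). Together with what was revealed earlier, this determines $f_u(x)$.

For each object, these intervals are disjoint. Given the past, the new count is therefore Poisson. Its mean is $g_t=m(u,t)-m(s,t)$ under $Q_0$. Under $Q_t$ its mean is $g_t+\psi_t$, where $\psi_t$ is the integral of $\theta_t$ over (2). The divergence between these two distributions is
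$$\psi_t-g_t\ln(1+\psi_t/g_t)\le\frac{\psi_t^2}{2g_t}=:K_t(s,u).$$
Put $K_t(s,u)=0$ if $g_t=0$ or $u>t$. The chain rule yields
$$\mathrm{KL}_t\le\mathbb E_{Q_0}\sum_{\text{calls}}K_t(s,u).\tag{5}$$
The distribution of the calls in (5) does not depend on $t$. The next lemma shows that no call is useful for much of the target weight.

**Lemma 9.** *For all $s<u$, we have $\sum_{t\in T}\lambda_tK_t(s,u)\le196\,\varepsilon^2/M^2$.*

*Proof.* Put $g=\varphi(u)-m(s,u)$. For $t\ge u$ we have $g_t=\max\{0,\,m(u,t)-m(s,u)\}$, and hence
$$g-\delta(u,t)/8\le g_t\le g.\tag{6}$$
We may assume $g>0$. Define $\gamma_j=\min\{\sqrt{g/h_j},\sqrt{h_j/g}\}$. These numbers do not depend on $t$, and
$$\sum_j\gamma_j\le\frac2{1-2^{-1/2}}<7.$$

Fix $t\in T$ with $t\ge u$ and $g_t>0$. Suppose that a rising level $j$ contributes to $\psi_t$. Then
$$m(u,t)>\varphi(t)-\kappa h_j\ge m(\tau_j(t),t).$$
This forces $u>\tau_j(t)$, so $\delta(u,t)\le h_j$.

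The support of that level's term meets the interval (2) in length at most $\min\{g_t,h_j\}$. Moreover,
$$\frac{\min\{g_t,h_j\}}{\sqrt{g_th_j}}\le2\gamma_j .$$
If $h_j\ge g$, this follows from $g_t\le g$. If $h_j<g$, it follows from $g_t\ge7g/8$, which is given by (6).

By Cauchy–Schwarz,
$$K_t(s,u)\le\frac{2\varepsilon^2}{M^2}\Bigg(\sum_{j<J(t)}\frac{\gamma_j\mathbf 1\{\delta(u,t)\le h_j\}}{\sqrt{\lambda(I_j(t))}}\Bigg)^2\le\frac{14\varepsilon^2}{M^2}\sum_{j<J(t)}\frac{\gamma_j\mathbf 1\{\delta(u,t)\le h_j\}}{\lambda(I_j(t))}.$$

For a fixed $j$, the rounds $t\ge u$ with $\delta(u,t)\le h_j$ form an interval of diameter at most $h_j$. By (C1), this interval meets at most two cells of level $j$. So the sum of $\lambda_t/\lambda(I_j(t))$ over its rounds in $T$ with $j<J(t)$ is at most $2$. Summing over $j$ gives the constant $14\cdot7\cdot2=196$. ∎

**Proof of Proposition 8.** Multiply (5) by $\lambda_t$ and sum over $t\in T$. By (4), Lemma 9 and $\lambda(T)\ge1/2$, the expected number of calls under $Q_0$ is $\Omega(M^2\varepsilon^{-2}\log(1/\alpha))$.

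Sequences that violate $\delta$ have exponentially small probability and receive at most $nk$ calls. Their contribution vanishes as $n\to\infty$, uniformly over algorithms. So some sequence that obeys $\delta$ attains the bound. ∎

### B.4 Proof of Theorem 3

Take $c=\kappa/16$. Any membership sequence can be realized with embeddings in $\{0,2\}\subset\mathbb R$, the query ball $[-1,1]$, and a constant attribute.

(a) First take $o=p=f$, where $f$ obeys $\delta$. Every call costs at least $c_P$. Proposition 8 gives the first term of $\Phi_\varepsilon$.

Next take $p=0$ and $o=f$, where $f$ obeys $\delta\wedge\eta$. This input obeys $(\delta,\eta)$, because $\mathbb E_xf_t(x)=d_f(0,t)\le\eta$. Proxy calls reveal nothing, so Proposition 8 gives the second term. The larger term is at least half of their sum. Without a proxy, apply Proposition 8 directly.

(b) The input with all neighborhoods empty obeys $(\delta,\eta)$. For each $t$, compare it with a random input that differs only in $o_t$. In that input, each object is an oracle neighbor in round $t$ independently with probability $4c\varepsilon$. For large $n$, the round-$t$ answer distinguishes the two with error probability at most $\alpha'$.

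Only oracle calls in round $t$ contribute to the divergence. Each contributes at most $-\ln(1-4c\varepsilon)\le8c\varepsilon$. As in (4), the algorithm must make $\Omega(\log(1/\alpha)/\varepsilon)$ oracle calls in expectation in every round of the empty input. Combining this with (a) proves (b). ∎

## Appendix C: Proof of Corollary 4

Let $\delta(s,t)=\omega(|t-s|)$. Let $L_j$ be the least integer with $\omega(L_j)>h_j$, and ignore levels for which there is none. The starts of level $j$ are the multiples of $\ell_j$, where $\ell_{-1}=1$ and $\ell_j$ is the least multiple of $\ell_{j-1}$ that is at least $L_j$. By induction, $L_j\le\ell_j<2L_j$. There are $N_j=\lfloor k/\ell_j\rfloor$ active cells of level $j$, and
$$\tfrac12\sum_j\sqrt{h_jN_j}\le\sqrt{\Gamma_\varepsilon(\delta)}\le\sum_j\sqrt{h_jN_j}.\tag{7}$$
The upper bound is Cauchy–Schwarz. For the lower bound, spread half of the weight uniformly and put the other half on round $k$. Every active cell of level $j$ then has weight at least $1/(4N_j)$.

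We apply Theorem 1 with parameter $\varepsilon/C$ and Theorem 3 with parameter $\varepsilon/c$. Allowing an arbitrary initial neighborhood, that is, setting $\delta(0,t)=1$, adds at most one active cell per level. It changes none of the rates below.

**(a) and (b).** Take $\omega(\ell)=\min\{\eta,\Delta\ell\}$, including the case $\eta=1$. There are three ranges of levels.

- Levels with $h_j<\Delta$ have $N_j=k$. Together they contribute $O(\sqrt V)$ to (7).
- Levels with $\Delta\le h_j<\eta$ have $h_jN_j\le V$. They also have $h_jN_j\ge V/8$ if $h_j\le V/4$.
- Levels with $h_j\ge\eta$ contribute nothing.

So $\Gamma=\Theta(V\log^2(\eta/a))$ for both parameters, which proves both parts.

**(d).** Here $N_j\le h_j^{-2}$ for all $j$. For the parameter $\varepsilon/c$, we also have $N_0=\Omega(h_0^{-2})$. So (7) gives $\Gamma_{\varepsilon/C}=O(1/\varepsilon)$ and $\Gamma_{\varepsilon/c}=\Omega(1/\varepsilon)$.

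**(c).** For the upper bound, take $\alpha=1/(4k)$ and use a union bound.

For the lower bound, put $\ell=\lceil\Delta^{-1/2}\rceil$ and $B=\lfloor k/(2\ell)\rfloor$. Since $k\ge1/\Delta$, we have $B=\Omega(\sqrt k)$. We build an input from $B$ blocks, followed by empty rounds. Each block is a sequence $f_1,\dots,f_\ell$ that obeys the steady profile, followed by its reversal $f_{\ell-1},\dots,f_0$. Every such concatenation obeys the steady profile.

Choose the blocks in order. Given the earlier blocks, condition the algorithm's state on all of its answers so far being correct. This event has probability at least $3/4$. The result is a randomized algorithm for the next $\ell$ rounds. There are two cases.

- On some valid sequence, it fails in some round with probability greater than $1/B$. Choose that sequence.
- Otherwise, Theorem 3 applies with $\alpha=1/B$. In (7) for $\ell$ rounds, the levels with $\Delta/c\le h_j\le\ell\Delta/4$ give $\Gamma_{\varepsilon/c}=\Omega(\ell\Delta\log^2(1/\Delta))$. Choose a sequence on which the conditional expected number of calls is $\Omega(\ell\Delta\,\varepsilon^{-2}\log^2(1/\Delta)\log B)$.

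These choices depend on the algorithm but not on its random bits, so they define a fixed input. The first case occurs fewer than $B/2$ times, because $(1-1/B)^{B/2}<3/4$. Summing over the other blocks gives $\Omega(V\varepsilon^{-2}\log^2(1/\Delta)\log k)$ calls. ∎
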